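# What Aggregated Measurements Can Predict: The Information Bottleneck for Higher-order Observables of Monotone Agent-based Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex systems are observed through aggregates, such as numbers of agents, links or motifs in given states, whereas the Information Bottleneck method optimises over all stochastic maps of the microscopic state. We determine the gap between the two for binary agents with independent current states and a finite-valued future observable that depends monotonically on them. The network and the prediction horizon are arbitrary.

We prove that an aggregated measurement of bounded order and complexity, even an exact or modular count, predicts almost equally well when a small fraction of the agents is resampled before being observed. The bound does not depend on the number of agents. Suppose that weights, read-out noise and post-processing are allowed, and that the order and the information budget tend to infinity after the system size. The Optimal Prediction Problem then has the same value as the unconstrained bottleneck problem for an infinitesimally perturbed microscopic state.

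For binary targets and agent probabilities bounded away from 0 and 1, we also bound the predictive advantage of every order in terms of squared influences. No fixed order improves on the first by more than logarithmic factors in squared advantage per unit of complexity.

**Keywords:** Information Bottleneck, Optimal Prediction, Agent-based Models, Higher-order Measurements, Noise Sensitivity.

## Table of Notations

| Symbol | Meaning |
|---|---|
| $\Omega=\{1,\dots,N\}$ | agent set |
| $X\in\{0,1\}^N$ | current state |
| $X^\varepsilon$ | current state, each agent being resampled with probability $\varepsilon$ |
| $Y\in\{0,\dots,q\}$ | future observable to be predicted |
| $\mu$, $r$ | aggregated measurement and its order |
| $C(\phi)=I(X;\phi(X))$ | complexity of a measurement |
| $\Phi_{r,c}$ | feasible pre-measurements of order $r$ and budget $c$ |
| $V_{r,c}(\beta)$, $V^\varepsilon(\beta)$ | values of the feasible and of the perturbed problem |
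| $W$ | sum of squared influences |

Logarithms are natural unless stated otherwise.

## 1 Introduction

Those who forecast a large system seldom see its microscopic state. A pollster counts voters, an epidemiologist counts contacts between healthy and infected people, and a physicist reads off a magnetisation or an energy. Each of these observables is a sum of terms involving only a few components at a time. A theory of multilevel prediction should say which part of the future such sums can reveal.

Lamarche-Perrin, Banisch and Olbrich [15] gave this question a precise form for Agent-based Models (ABMs). The Information Bottleneck (IB) method [20] trades the complexity of a measurement against its predictive capacity, but its optimiser may be a map that no device could implement. They therefore posed the Optimal Prediction Problem (OPP) over *feasible* measurements, obtained by aggregating over sets of agents. They also proposed *higher-order* measurements, which aggregate over pairs or larger tuples, although their analysis is confined to the first order. Two questions remain. How much prediction is lost by requiring feasibility? How much is recovered by raising the order?

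The difficulty is that exact aggregates contain very fine information. One agent can change the parity of a count, and a single count of pairs can encode a complicated function of the state. For general dynamics, this information may be exactly what prediction requires. We show that it is useless when the dynamics is monotone, as it is for voter, threshold and majority models.

Our main result concerns binary agents with independent current states and a monotone, finite-valued target. Theorem 1 shows that the joint law of the target and of an aggregated measurement of bounded order and complexity barely changes when the measurement is made on a slightly perturbed state. Conversely, every measurement of the perturbed state can be imitated by weighted aggregates with read-out noise and post-processing. When the order and the information budget tend to infinity after the system size, the OPP thus coincides with the unconstrained IB problem for an infinitesimally perturbed state (Theorem 2). In this limit, feasibility costs exactly the information that an arbitrarily small observation error destroys.

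Our second result compares the orders, for a binary target and agent probabilities bounded away from 0 and 1 (Theorem 3). Let $W$ be the sum of the squared influences of the agents. At any fixed order, the squared predictive advantage per unit of complexity is at most $W$ times a power of $\ln(1/W)$. In monotone systems, a first-order measurement attains this bound up to logarithmic factors. A polynomial bound persists up to orders proportional to $\ln(1/W)$, and this range is optimal up to a constant factor.

The closest earlier work is that of Benjamini, Kalai and Schramm [4]. They proved that events with small $W$ are noise sensitive, and that a monotone event is noise sensitive exactly when it is asymptotically uncorrelated with all weighted majorities (see [16] for general events). Keller and Kindler [14], following Talagrand [19], bounded the Fourier weight of each degree in terms of $W$. Kane [12] bounded the noise sensitivity of the sign of a polynomial. These results control correlation with a polynomial or with its sign, but not with an arbitrary function of its exact value.

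Exact values have been studied in complexity theory. Results there cover linear sketches over $\mathbb F_2$ [13], resilient functions against polynomials over $\mathbb F_2$ [5], and, for far higher degrees than ours, specific functions against polynomials with few values [6]. To our knowledge, no earlier bound covers all monotone targets and arbitrary families of polynomials at a cost given only by their degree and joint entropy.

Our proofs borrow several ideas. Splitting the variables into more parts than a monomial can meet is due to Håstad and Goldmann [11]. The observation that a few messages determine the outcome on many recombined inputs comes from lower bounds for simultaneous communication [2, 18]. Random partitions appear in [14, 19], and our use of the norms of martingale increments follows [7].

Section 2 defines the measurements and the two optimisation problems. Section 3 proves that these problems are asymptotically equivalent. Section 4 compares the orders and treats later observation times. Section 5 applies the results to the Voter Model and to two other models. Section 6 discusses what remains open.

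## 2 Optimal Prediction with Higher-order Measurements

This section recalls the OPP, specifies the feasible measurements, and introduces the problem to which they will be compared.

### 2.1 Information Bottleneck and Optimal Prediction

Let $(X^t)$ be a Markov chain on $\{0,1\}^N$. Fix a current time $t$, a horizon $\tau$ and a post-measurement $\psi$ with values in $\{0,\dots,q\}$. Write $X=X^t$ and $Y=\psi(X^{t+\tau})$. Only the joint law of $(X,Y)$ matters below, and we call it a *system*.

A pre-measurement $\phi$ is a stochastic map of $X$ whose randomness is independent of everything else. Its *complexity* is $C(\phi)=I(X;\phi(X))$ and its *predictive capacity* is $I(\phi(X);Y)$. Given $\beta\ge0$, the OPP is to minimise
$$IB_\beta(\phi)=C(\phi)-\beta\,I(\phi(X);Y)$$
over a class of feasible pre-measurements.

### 2.2 Aggregated Measurements

**Definition 1 (Aggregated Measurement).** A function from $\{0,1\}^N$ to an abelian group has *order $r\geq1$* if it is a sum of terms that each depend on at most $r$ agents. An *aggregated measurement of order $r$* is a map
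$$\mu(X)=\big(P(X),\;Q(X)+\xi\big),$$
where $P$ takes values in an abelian group, $Q$ takes values in some $\mathbb R^k$, both have order $r$, and $\xi$ is an independent standard Gaussian vector. It is *exact* if the second component is absent.

Any combination of aggregated-state measurements $\eta_A(X)=\sum_{i\in A}X_i$ from [15], over possibly overlapping subsets, is exact and has order 1. The number of active links and the Ising energy, on any graph, have order 2. Counts of patterns on $r$ agents have order $r$. The definition also allows arbitrary weights and sums modulo an integer. The second component models devices of finite precision.

The complexity of an exact measurement is its entropy. In particular, $k$ counts of $r$-tuples have complexity at most $k\ln(1+N^r)$.

**Definition 2 (Feasible Pre-measurement).** The class $\Phi_{r,c}$ consists of all stochastic functions of aggregated measurements $\mu$ of order $r$ with $C(\mu)\le c$. We set
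$$V_{r,c}(\beta)=\inf_{\phi\in\Phi_{r,c}}IB_\beta(\phi).$$

The budget $c$ is needed because the complete microscopic measurement has order 1, so that post-processing it would yield every map. Without post-processing the budget is automatic. Indeed, an aggregated measurement that is at least as efficient as the empty one satisfies $C(\mu)\le\beta\ln(q+1)$.

### 2.3 The Perturbed Bottleneck Problem

**Definition 3 (Perturbed State).** For $0<\varepsilon<1$, the state $X^\varepsilon$ is obtained from $X$ by replacing each $X_i$, independently with probability $\varepsilon$, by a fresh sample from its law. We set
$$V^\varepsilon(\beta)=\inf_\kappa\Big[I\big(X^\varepsilon;\kappa(X^\varepsilon)\big)-\beta\,I\big(\kappa(X^\varepsilon);Y\big)\Big],$$
where $\kappa$ ranges over all stochastic maps.

The perturbation affects only the observation. The system still evolves from $X$.

## 3 Theoretical Results regarding the Value of the Optimal Prediction Problem

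This section shows that aggregating the state and perturbing it restrict the observer in asymptotically the same way.

### 3.1 Definitions and Notations

Suppose that the $X_i$ are independent, with $p_i=\Pr(X_i=1)\in(0,1)$. We use the following standard notions [17].

- Let $\sigma_i^2=p_i(1-p_i)$ and $\chi_i=(X_i-p_i)/\sigma_i$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis, and we write $f=\sum_S\hat f(S)\chi_S$.
- The noise operator $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$ is self-adjoint, and $\mathbb E[f(X^\varepsilon)\mid X]=T_{1-\varepsilon}f(X)$.
- The derivative is $D_if(x)=\sigma_i\big(f(x^{i\to1})-f(x^{i\to0})\big)=\sum_{S\ni i}\hat f(S)\chi_{S\setminus\{i\}}$.

For $i\notin R\subset\Omega$, we have
$$\mathbb E[f\mid X_{R\cup\{i\}}]-\mathbb E[f\mid X_R]=\chi_i\,\mathbb E[D_if\mid X_R].\tag{1}$$

Given an aggregated measurement $\mu$ of order $r$ and integers $m\ge0$, $K\ge2$, define
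$$B_m(x)=\sum_{j=0}^{r-1}\binom mj x^j,\qquad M_{m,K}=\begin{cases}B_m(K-1)&\text{if $\mu$ is exact,}\\ B_m(K-1)\,B_m(2)^2&\text{otherwise.}\end{cases}$$
For fixed $r$, the number $M_{m,K}$ is a polynomial in $m$ and $K$.

### 3.2 Assumptions and General Reasoning

**(A1)** The current states $X_1,\dots,X_N$ are independent, with arbitrary $p_i\in(0,1)$.

**(A2)** For every $y$, the function $x\mapsto\Pr(Y\ge y\mid X=x)$ is nondecreasing.

Assumption (A1) includes observation at $t=0$ from the uniform distribution, which is the setting of most multilevel diagrams in [15]. Assumption (A2) holds when $\psi$ is nondecreasing and each update preserves the order of states once its random choices are fixed. It places no restriction on the interaction graph or the horizon.

The reasoning is as follows. We single out a random set $A$ of agents, split the others into $m$ parts, and draw $K$ independent copies of each part. Recombining the copies gives $K^m$ hybrid states. The value of an aggregate on all these hybrids can be recovered from its value on only polynomially many of them. Together, the hybrids therefore reveal little about the agents of $A$. On the other hand, averaging over so many hybrids smooths the effect of each of these agents on the target. Monotonicity lets us compute this smoothed effect.

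### 3.3 Theorems

**Theorem 1.** *Assume (A1) and (A2). Let $\mu$ be an aggregated measurement of order $r$, let $0<\varepsilon<1$, and let $m=\lceil\log_2(1/\varepsilon)\rceil$. Then*
$$d_{TV}\Big(\big(\mu(X),Y\big),\ \big(\mu(X^\varepsilon),Y\big)\Big)\le q\,\sqrt{10\,\varepsilon\,M_{m,2}\,C(\mu)}.$$
*In particular, if $Y$ is binary and $\mu$ is exact, the bound is*
$$\Big(10\,\varepsilon\,H(\mu(X))\sum_{j<r}\tbinom mj\Big)^{1/2}.$$

The bound depends neither on $N$ nor on the $p_i$. It concerns joint laws, and the values $\mu(X)$ and $\mu(X^\varepsilon)$ themselves may be nearly independent.

**Theorem 2.** *Fix $q$ and $\delta>0$. The following statements hold uniformly over all $N$ and all systems satisfying (A1) and (A2).*

*(a) For all $r$ and $c$, there is an $\varepsilon>0$ such that, for every $\phi\in\Phi_{r,c}$,*
$$I(X^\varepsilon;\phi(X^\varepsilon))=C(\phi)\qquad\text{and}\qquad\big|I(\phi(X^\varepsilon);Y)-I(\phi(X);Y)\big|\le\delta.$$

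*(b) For every $\varepsilon\in(0,1)$, there are $r$ and $c$ such that, for every stochastic map $\kappa$, some $\phi\in\Phi_{r,c}$ satisfies*
$$C(\phi)\le I(X^\varepsilon;\kappa(X^\varepsilon))+\delta\qquad\text{and}\qquad I(\phi(X);Y)\ge I(\kappa(X^\varepsilon);Y)-\delta.$$

*Consequently, for every sequence of such systems and every $\beta\ge0$,*
$$\lim_{r,c\to\infty}\ \limsup_{N\to\infty}\,V_{r,c}(\beta)=\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\,V^\varepsilon(\beta),\tag{2}$$
$$\lim_{r,c\to\infty}\ \limsup_{N\to\infty}\ \sup_{\phi\in\Phi_{r,c}}I(\phi(X);Y)=\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\,I(X^\varepsilon;Y).\tag{3}$$
*The same identities hold with $\liminf$ in place of $\limsup$.*

An unconstrained IB problem is unchanged when its input is replaced by a sufficient statistic (see for instance [1]). For a binary target with $g(x)=\Pr(Y=1\mid X=x)$, the value $V^\varepsilon(\beta)$ is therefore determined by the law of the single real variable $T_{1-\varepsilon}g(X)$.

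Part (b) is a standard low-degree approximation. The substance lies in Theorem 1 and hence in part (a). We need two lemmas, the first of which is the main tool of the paper.

**Lemma 1 (Hybrid Inequality).** *Assume (A1). Let $\Omega=A\cup\Omega_1\cup\dots\cup\Omega_m$ be a partition, with empty parts allowed. Let $\prec$ be a total order on $A$, and let $K\ge2$ be an integer. For $i\in A$, let $u_i$ be a real function of the state that does not depend on the agents $j\in A$ with $j\succeq i$.*

*Construct $X'$ from $X$ by keeping $A$ and, independently for each $l$, keeping the whole part $\Omega_l$ with probability $1/K$ and resampling it otherwise. Then, for every aggregated measurement $\mu$ of order $r$ and every measurable $h$ with $|h|\le1$,*
$$\Big|\,\mathbb E\Big[h(\mu(X))\sum_{i\in A}\chi_i\,u_i(X)\Big]\Big|^2\le8\,M_{m,K}\,C(\mu)\sum_{i\in A}\mathbb E\,|u_i(X)\,u_i(X')|.$$

**Lemma 2.** *Let $U$ and $U'$ take values in a set of size $n$, and let $Z$ and $Z'$ have the same law. If $d_{TV}\big((U,Z),(U',Z')\big)\le\delta$, then $|I(U;Z)-I(U';Z')|\le2\sqrt{2n\delta}$.*

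### 3.4 Proofs

*Proof of Lemma 1.* Draw $X_A$ and, independently, a family $G$ consisting of $K$ independent copies of each $X_{\Omega_l}$, numbered from $0$ to $K-1$. For $a\in\{0,\dots,K-1\}^m$, let $X^a$ be the hybrid state that uses $X_A$ on $A$ and copy $a_l$ on $\Omega_l$. Each $X^a$ has the law of $X$. Write $\bar h(x)=\mathbb E\,h(\mu(x))$.

**Step 1: a transcript with little information.** Let $\mathcal B$ be the set of indices with at most $r-1$ nonzero coordinates, so that $|\mathcal B|=B_m(K-1)$. Put $n=1$ if $\mu$ is exact, and $n=B_m(2)^2$ otherwise. For each $b\in\mathcal B$, apply $\mu$ to $X^b$ a total of $n$ times, with independent read-out noise. Let $Z$ be the list of these $M_{m,K}$ outcomes.

Given $(X_A,G)$, the outcomes are independent. Each of them has mutual information $C(\mu)$ with $(X_A,G)$. Hence
$$I(X_A;Z\mid G)\le I(X_A,G;Z)\le M_{m,K}\,C(\mu).\tag{4}$$

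**Step 2: the transcript simulates every hybrid.** We claim that, for each $a$, there is a function $h_a=h_a(Z,G)$ such that
$$|h_a|\le1,\qquad\mathbb E[h_a\mid X_A,G]=\bar h(X^a).\tag{5}$$

Write $F=(P,Q)=F_1+F_2$, where $F_1$ collects the terms that involve an agent of $A$. All the values $F_2(X^a)$ are functions of $G$. Each term of $F_1$ meets at most $r-1$ of the parts $\Omega_l$, so its value at $X^a$ depends on at most $r-1$ coordinates of $a$.

Let $a[S]$ agree with $a$ on $S\subset\{1,\dots,m\}$ and vanish elsewhere. Möbius inversion gives
$$F_1(X^a)=\sum_S\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}F_1(X^{a[S']}).$$
The inner sum vanishes when $|S|\ge r$, because each term of $F_1$ ignores some coordinate in $S$. Therefore
$$F(X^a)=\sum_{b\in\mathcal B}c_b\,F(X^b)+(\text{a function of }G),$$
with integers $c_b$ satisfying $\sum_b|c_b|\le B_m(2)$.

This recovers $P(X^a)$ exactly from $(Z,G)$. If $\mu$ is not exact, average the $n$ readings of each $Q(X^b)$ and form the same combination. The result is $Q(X^a)$ plus independent Gaussian noise of variance $\sum_bc_b^2/n\le1$ in each coordinate. Add further Gaussian noise to bring the variance to 1, apply $h$, and average over the added noise. This defines $h_a$ and proves (5).

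**Step 3: a bound common to all hybrids.** For $i\in A$, let $\mathcal F_i$ be generated by $G$ and by the $X_j$ with $j\in A$, $j\prec i$. Set
$$w_i=\mathbb E\Big[\,\big|\mathbb E[\chi_i\mid Z,\mathcal F_i]\big|\ \Big|\ \mathcal F_i\Big].$$
The variable $u_i(X^a)$ is $\mathcal F_i$-measurable, and $h_a$ is a function of $(Z,G)$. By (5), for every $a$,
$$\big|\mathbb E[h(\mu(X))\chi_iu_i(X)]\big|=\big|\mathbb E[h_a\,\chi_i\,u_i(X^a)]\big|\le\mathbb E\big[w_i\,|u_i(X^a)|\big].$$
Neither the left-hand side nor $w_i$ depends on $a$. We may thus replace $|u_i(X^a)|$ by the average $\bar u_i=K^{-m}\sum_a|u_i(X^a)|$. The Cauchy–Schwarz inequality then gives
$$\Big|\mathbb E\Big[h(\mu(X))\sum_{i\in A}\chi_iu_i(X)\Big]\Big|^2\le\Big(\sum_{i\in A}\mathbb E\,w_i^2\Big)\Big(\sum_{i\in A}\mathbb E\,\bar u_i^2\Big).\tag{6}$$
For independent uniform indices $a$ and $a'$, the pair $(X^a,X^{a'})$ has the law of $(X,X')$. Hence $\mathbb E\,\bar u_i^2=\mathbb E|u_i(X)u_i(X')|$.

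**Step 4: the chain rule.** Condition on $\mathcal F_i$, of which $X_i$ is independent. Let $\pi=\Pr(X_i=1\mid Z,\mathcal F_i)$, and let $I_i$ be the mutual information between $X_i$ and $Z$ under this conditioning. Exchanging 0 and 1 if necessary, assume that $p_i\le1/2$.

Relative entropy dominates $\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$ for any two laws $\nu,\nu'$. With all expectations conditional on $\mathcal F_i$, it follows that
$$\big(\mathbb E|\pi-p_i|\big)^2\le\mathbb E(\sqrt\pi-\sqrt{p_i})^2\cdot\mathbb E(\sqrt\pi+\sqrt{p_i})^2\le4p_i\,I_i.$$
Since $\sigma_i^2\ge p_i/2$, we get $w_i^2\le8I_i$. The chain rule yields
$$\sum_{i\in A}\mathbb E\,w_i^2\le8\sum_{i\in A}I(X_i;Z\mid\mathcal F_i)=8\,I(X_A;Z\mid G).$$
Together with (4) and (6), this proves the lemma. □

*Proof of Lemma 2.* The function $f(x)=-x\ln x$ is concave on $[0,1]$. Its values at two points at distance $d$ thus differ by at most $\max\{f(d),f(1-d)\}\le\sqrt d$. By Cauchy–Schwarz, two laws on $n$ points at total variation distance $d$ have entropies within $\sqrt{2nd}$ of each other.

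Apply this to the laws of $U$ and $U'$, and to their conditional laws given $Z=z$ and $Z'=z$. The average distance between the conditional laws is at most $\delta$, so Jensen's inequality concludes. □

*Proof of Theorem 1.* We first show that, for every nondecreasing $g:\{0,1\}^N\to[0,1]$ and every $|h|\le1$,
$$\big|\mathbb E\big[h(\mu(X))\,(g-T_{1-\varepsilon}g)(X)\big]\big|^2\le10\,\varepsilon\,M_{m,2}\,C(\mu).\tag{7}$$

Give each agent an independent uniform label $\theta_i\in[0,1]$. Let $A=\{i:\theta_i>1-\varepsilon\}$, ordered by increasing label. Cut $[0,1-\varepsilon]$ into $m$ equal intervals, and let $\Omega_l$ contain the agents whose labels lie in the $l$-th one.

For fixed labels and $i\in A$, put $u_i=\mathbb E[D_ig\mid X_j:\theta_j<\theta_i]$. By (1),
$$g-\mathbb E[g\mid X_{\Omega\setminus A}]=\sum_{i\in A}\chi_iu_i.$$
The average of the left-hand side over the labels is $g-T_{1-\varepsilon}g$. Since $g$ is nondecreasing, $u_i\ge0$. This is the only use of monotonicity.

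Apply Lemma 1 with $K=2$ and average over the labels. By Jensen's inequality, the left-hand side of (7) is at most $8M_{m,2}C(\mu)\,\Delta$, where
$$\Delta=\mathbb E\sum_{i\in A}u_i(X)\,u_i(X').$$

To compute $\Delta$, fix the labels and the set of parts kept in $X'$. Let $R_i$ consist of the kept parts and of the agents of $A$ that precede $i$. Orthonormality gives
$$\mathbb E[u_i(X)u_i(X')]=\sum_{S\ni i,\ S\setminus\{i\}\subset R_i}\hat g(S)^2.$$

Let $J\sim\mathrm{Bin}(m,1/2)$ be the number of kept parts, and let $\rho_J=J(1-\varepsilon)/m$. Condition on the indices of the kept parts and on $\theta_i=1-\varepsilon+s$. The other agents then belong to $R_i$ independently, each with probability $\rho_J+s$. Writing $\mathcal S(\rho)=\sum_{S\ne\emptyset}\rho^{|S|}\hat g(S)^2$, we obtain
$$\Delta=\mathbb E\int_0^\varepsilon\sum_{S\neq\emptyset}|S|\,(\rho_J+s)^{|S|-1}\hat g(S)^2\,ds=\mathbb E\big[\mathcal S(\rho_J+\varepsilon)-\mathcal S(\rho_J)\big].$$

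The function $\mathcal S$ is convex on $[0,1]$ and takes values in $[0,1/4]$. Since $\rho_J+\varepsilon\le1$,
$$\mathcal S(\rho_J+\varepsilon)-\mathcal S(\rho_J)\le\frac{\varepsilon}{4(1-\rho_J)}.$$
The event $J=m$ contributes at most $2^{-m}/4\le\varepsilon/4$ to $\Delta$. When $J<m$, we have $1-\rho_J\ge(m-J+1)/(2m)$. Moreover, $\mathbb E[1/(m-J+1)]\le2/(m+1)$, so these cases contribute at most $\varepsilon$. Thus $\Delta\le5\varepsilon/4$, which proves (7).

Now take $g(x)=\Pr(Y\ge y\mid X=x)$. By self-adjointness of $T_{1-\varepsilon}$, the expectation in (7) equals
$$\mathbb E\big[h(\mu(X))\mathbf 1_{Y\ge y}\big]-\mathbb E\big[h(\mu(X^\varepsilon))\mathbf 1_{Y\ge y}\big].$$
Any test function $(z,y)\mapsto h_y(z)\in[-1,1]$ can be written as
$$h_0(z)+\sum_{k=1}^q\big(h_k(z)-h_{k-1}(z)\big)\mathbf 1_{y\ge k}.$$
The first term has the same expectation under both joint laws, because $X^\varepsilon$ has the law of $X$. By (7), each other term contributes at most $2\sqrt{10\varepsilon M_{m,2}C(\mu)}$ to the difference of expectations. The total variation distance is half the supremum of this difference. □

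*Proof of Theorem 2.* (a) The complexities agree because $X^\varepsilon$ has the law of $X$. Post-processing does not increase total variation distance. By Theorem 1, the laws of $(\phi(X),Y)$ and $(\phi(X^\varepsilon),Y)$ are thus within $q\sqrt{10\varepsilon M_{m,2}\,c}$. For fixed $r$, this tends to 0 with $\varepsilon$. Lemma 2 with $U=U'=Y$ concludes.

(b) Partition the simplex of laws on $\{0,\dots,q\}$ into $n$ cells of total variation diameter at most $\delta^2/(8(q+1))$. The number $n$ depends only on $q$ and $\delta$. Let $U$ be the cell containing the conditional law of $Y$ given $\kappa(X^\varepsilon)$.

The conditional law of $Y$ given $U$ lies in the closed convex hull of that cell. The entropy estimate in the proof of Lemma 2 and the Data Processing Inequality therefore give
$$I(U;Y)\ge I(\kappa(X^\varepsilon);Y)-\delta/2,\qquad I(X;U)\le I(X^\varepsilon;\kappa(X^\varepsilon)).$$

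Let $k(x)\in\mathbb R^n$ be the law of $U$ given $X^\varepsilon=x$. The law of $U$ given $X=x$ is then $f(x)=T_{1-\varepsilon}k(x)$. Let $f_r$ be the part of $f$ of degree at most $r$. With the Euclidean norm, $\mathbb E\|k\|^2\le1$, and hence
$$\mathbb E\|f_r\|^2\le1,\qquad\mathbb E\|f-f_r\|^2\le(1-\varepsilon)^{2r}.$$

For $s>0$, consider $\mu(X)=f_r(X)/s+\xi$. This measurement has order $r$, and the capacity bound for the Gaussian channel gives $C(\mu)\le1/(2s^2)$. Project $s\mu(X)$ onto the probability simplex, and sample $\phi(X)$ from the resulting law. The projection does not increase the distance to $f(X)$, so
$$d_{TV}\big((X,Y,U),(X,Y,\phi(X))\big)\le\frac{\sqrt n}{2}\Big((1-\varepsilon)^r+s\sqrt n\Big).$$
Choose $r$ large and $s$ small, in terms of $n$, $\varepsilon$ and $\delta$ only. Lemma 2, applied with $Z=X$ and with $Z=Y$, shows that replacing $U$ by $\phi(X)$ changes each mutual information by at most $\delta/2$. This proves (b) with $c=1/(2s^2)$.

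Finally, (a) gives $V^\varepsilon\le V_{r,c}+\beta\delta$, and (b) gives $V_{r,c}\le V^\varepsilon+(1+\beta)\delta$, each for its own choice of parameters and uniformly in $N$. The value $V_{r,c}$ is nonincreasing in $r$ and $c$. The value $V^\varepsilon$ is nondecreasing in $\varepsilon$, since an observer can always add noise. The outer limits in (2) therefore exist and agree. The same argument, applied to predictive capacities alone, gives (3). □

**Remark on Exact Measurements.** The read-out noise in (b) serves to keep the budget independent of $N$. One may instead round each of the at most $(N+1)^r$ terms of $f_r$ to multiples of $s/(N+1)^r$. The error estimate is unchanged. The resulting measurement is exact, and its entropy is $O(\ln N)$ for fixed $n$, $r$ and $s$.

**Remark on Monotonicity.** Assumption (A2) cannot be dropped. Let $X$ be uniform and let $Y$ be its parity. A first-order measurement modulo 2 determines $Y$ at the cost of one bit, whereas $I(X^\varepsilon;Y)\to0$ for every fixed $\varepsilon$.

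## 4 Comparing the Orders of Measurement

This section bounds what a given order can gain over the first one. Throughout, $Y$ is binary and $g(x)=\Pr(Y=1\mid X=x)$.

### 4.1 A Bound in Terms of Influences

**Definition 4 (Advantage and Influences).** We set
$$\operatorname{Adv}(\mu)=\mathbb E\,\big|\Pr(Y=1\mid\mu(X))-\Pr(Y=1)\big|,\qquad W=\sum_{i\in\Omega}\big(\mathbb E|D_ig|\big)^2.$$

Pinsker's inequality and the $\chi^2$ bound on relative entropy relate the advantage to the predictive capacity:
$$2\operatorname{Adv}(\mu)^2\le I(\mu(X);Y)\le\frac{\operatorname{Adv}(\mu)}{\min_y\Pr(Y=y)}.\tag{8}$$
Under (A1) and (A2), we have $W=\sum_i\operatorname{Cov}(Y,X_i)^2/\sigma_i^2\le1/4$.

**Theorem 3.** *Assume (A1), with all $p_i\in[\alpha,1-\alpha]$ for some $\alpha>0$. Let $Y$ be binary, with $0<W\le1$.*

*(a) For every aggregated measurement $\mu$ of order $r$ and every integer $m\ge\max\{r,\frac2\alpha\ln\frac1W\}$,*
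$$\operatorname{Adv}(\mu)^2\le60\,m\,\Big(\frac{9m}{r}\Big)^{4(r-1)}\,W\,C(\mu).$$
*If $\mu$ is exact, the factor $(9m/r)^{4(r-1)}$ can be replaced by $(6m/r)^{2(r-1)}$. Monotonicity is not required.*

*(b) If (A2) also holds, some aggregated measurement $\mu_1$ of order 1 satisfies*
$$C(\mu_1)\le\tfrac12\ln2,\qquad I(\mu_1(X);Y)\ge W,\qquad\operatorname{Adv}(\mu_1)^2\ge\frac{\alpha W}{8\ln(16/W)}.$$

Part (b) is a version of the weighted-majority argument of [4]. It shows that, in every monotone system and for fixed $r$ and $\alpha$, part (a) gives the best ratio $\operatorname{Adv}^2/C$ up to powers of $\ln(1/W)$.

We use the following consequence of the General Hypercontractivity Theorem [17, Chapter 10]. If all $p_i\in[\alpha,1-\alpha]$, $1<s<2$ and $0\le\rho\le\alpha(s-1)$, then
$$\|T_{\sqrt\rho}f\|_2\le\|f\|_s.\tag{9}$$

*Proof of Theorem 3.* (a) Put $u_i=\mathbb E[D_ig\mid X_1,\dots,X_{i-1}]$. By (1), $g-\mathbb Eg=\sum_i\chi_iu_i$. Moreover,
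$$\sum_i\|u_i\|_1^2\le W,\qquad\sum_i\|u_i\|_2^2=\operatorname{Var}g\le1.$$
We claim that, for all $\rho\in(0,1]$,
$$\sum_i\big\|T_{\sqrt\rho}|u_i|\big\|_2^2\le W^{1-2\rho/\alpha}.\tag{10}$$
If $\rho\ge\alpha/2$, the right-hand side is at least 1 and the claim is immediate. Otherwise, let $s=1+\rho/\alpha$ and $\lambda=2/s-1$, so that $\lambda\ge1-2\rho/\alpha$. By (9), interpolation of norms and Hölder's inequality, the left-hand side is at most
$$\sum_i\|u_i\|_1^{2\lambda}\|u_i\|_2^{2(1-\lambda)}\le W^\lambda\le W^{1-2\rho/\alpha}.$$

Assign each agent independently and uniformly to one of $m$ parts, and let $K=\lceil2m/r\rceil$. Apply Lemma 1 with each part in turn as $A$, in its natural order, and with the other $m-1$ parts as the $\Omega_l$.

In the application containing agent $i$, the number of other parts kept in $X'$ is $J\sim\mathrm{Bin}(m-1,1/K)$. Given $J$ and averaging over the partition, every agent $j\ne i$ is kept independently with probability $\rho=(J+1)/m$. The term $\mathbb E|u_i(X)u_i(X')|$ thus has average $\mathbb E_J\|T_{\sqrt\rho}|u_i|\|_2^2$.

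Combine the $m$ bounds by Cauchy–Schwarz, average over the partition, and use (10). This gives
$$\big|\mathbb E[h(\mu(X))(g-\mathbb Eg)]\big|^2\le8\,m\,M_{m,K}\,C(\mu)\ \mathbb E\,W^{1-2(J+1)/(\alpha m)}.$$
The supremum of the left-hand side over $|h|\le1$ is $\operatorname{Adv}(\mu)^2$. By the choice of $m$ and $K$, the last expectation is at most
$$W\,\mathbb E\,e^{J+1}\le W\exp\big(1+(e-1)m/K\big)\le e^{r+1}W.$$

It remains to bound $M_{m,K}$. For $x\ge1$, we have $B_m(x)\le(6mx/r)^{r-1}$. This is trivial for $r=1$, and otherwise follows from $\sum_{j\le d}\binom mj\le(em/d)^d$ with $d=r-1\ge r/2$. Since $1\le K-1\le2m/r$,
$$M_{m,K}\le(12m^2/r^2)^{r-1}\ \text{ if $\mu$ is exact},\qquad M_{m,K}\le(1728m^4/r^4)^{r-1}\ \text{ in general}.$$
The stated constants follow from $8e^2<60$, $12e<6^2$ and $1728e<9^4$.

(b) Under (A2), $W=\sum_i\hat g(\{i\})^2$. Define
$$L=\mu_1(X)=W^{-1/2}\sum_i\hat g(\{i\})\chi_i+\xi.$$
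The signal has variance 1, so $C(\mu_1)\le\frac12\ln2$. Also $\mathbb EL^2=2$ and $\operatorname{Cov}(Y,L)=\sqrt W$. The Pinsker and Cauchy–Schwarz inequalities give
$$I(L;Y)\ge2\operatorname{Var}\mathbb E[Y\mid L]\ge W.$$

By Hoeffding's lemma, $L$ is sub-Gaussian with variance proxy at most $1+1/(2\alpha)\le1/\alpha$. Hence, for every $z>0$,
$$\sqrt W\le z\operatorname{Adv}(\mu_1)+\mathbb E\big[|L|\mathbf 1_{|L|>z}\big]\le z\operatorname{Adv}(\mu_1)+2e^{-\alpha z^2/4}.$$
Taking $z^2=\frac2\alpha\ln(16/W)$ completes the proof. □

### 4.2 The Range of Orders

**Corollary 1.** *Under the assumptions of Theorem 3(a), there are constants $\gamma,\Gamma>0$, depending only on $\alpha$, such that every aggregated measurement of order $r\le\gamma\ln(1/W)$ satisfies*
$$\operatorname{Adv}(\mu)^2\le\Gamma\sqrt W\,C(\mu).$$

*Proof.* Take $m=\lceil\frac2\alpha\ln\frac1W\rceil$ and $x=r/m\le\gamma\alpha/2$. Then $(9m/r)^{4r}=\exp(4mx\ln(9/x))$. For small enough $\gamma$, this is $O(W^{-1/4})$. The factor $m$ is also $O(W^{-1/4})$. □

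**Observation 1.** *Even for monotone systems, the range of orders in Corollary 1 is optimal up to the value of $\gamma$.*

*Proof.* We use the tribes of [3]. Split $N=w2^w$ independent fair agents into $2^w$ teams of size $w$. Let $Y=1$ if some team is entirely in state 1. Then $\Pr(Y=0)\to1/e$ and
$$\mathbb E|D_ig|=2^{-w}(1-2^{-w})^{2^w-1}.$$
Hence $W=\Theta(w2^{-w})$ and $w\sim\log_2(1/W)$.

The number of teams entirely in state 1 is an exact measurement of order $w$. It is a nonnegative integer with mean 1, so its entropy is at most $2\ln2$. It determines $Y$, so its advantage stays bounded away from 0. □

### 4.3 Later Observation Times

After some interaction, the agents are no longer independent. Our bounds survive when the dependence is local.

**(A1′)** We have $X=F(\omega)$, where $\omega$ consists of independent bits with probabilities in $[\alpha,1-\alpha]$. Each $F_j$ is nondecreasing and depends on at most $D$ bits. Each bit affects at most $D$ agents, and $Y$ depends on $\omega$ only through $X$.

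For example, this holds after $t$ synchronous rounds of a deterministic monotone rule on a graph of bounded degree, started from the uniform distribution. The constant $D$ then depends only on $t$ and on the degree.

**Corollary 2.** *Assume (A1′) and (A2). Define the perturbed state as $F(\omega^\varepsilon)$, and compute $W$ for the function $\tilde g=g\circ F$. Then Theorems 1 and 3(a) hold with $rD$ in place of $r$ in their bounds and in the condition on $m$. Moreover, for binary $Y$, some first-order measurement of $X$ has complexity at most $\frac12\ln2$ and predictive capacity at least $4\alpha^{2D}D^{-3}W$.*

*Proof.* A measurement of $X$ of order $r$ is a measurement of $\omega$ of order $rD$, with the same complexity. This proves the first statement.

For the second, let $c_j=\operatorname{Cov}(Y,X_j)$ and $R=\sum_jc_j^2$. Suppose that $F_j$ depends on the bit $\omega_v$. Harris' inequality [10] states that nondecreasing functions of independent bits are nonnegatively correlated. Applied conditionally on $\omega_v$, it gives
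$$c_j\ge\operatorname{Cov}\big(\mathbb E[\tilde g\mid\omega_v],\mathbb E[F_j\mid\omega_v]\big)=\mathbb E[D_v\tilde g]\ \mathbb E[D_vF_j]\ge\alpha^D\,\mathbb E[D_v\tilde g].$$
A bit that affects no agent has zero influence, and each agent uses at most $D$ bits. Thus $W\le D\alpha^{-2D}R$.

Assume that $R>0$, since otherwise there is nothing to prove. Let $L=\sum_jc_jX_j$, so that $\operatorname{Cov}(Y,L)=R$. Each agent is correlated with at most $D^2$ agents, so $\operatorname{Var}L\le D^2R/4$. As in Theorem 3(b), the measurement $L/\sqrt{\operatorname{Var}L}+\xi$ has complexity at most $\frac12\ln2$ and predictive capacity at least $R^2/\operatorname{Var}L\ge4R/D^2$. □

## 5 Application to the Voter Model and to Other Monotone Models

The following examples show that feasibility can cost nothing, everything, or a definite part of the predictive information. All of them are observed at $t=0$, with the uniform initial distribution.

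### 5.1 The Voter Model on an Arbitrary Graph

At each step, a directed edge is chosen at random, independently of the state, and its head copies its tail. Let $Y=1$ if $\eta_A(X^\tau)\ge s$, for a subset $A$ and a threshold $s$. This includes the future state of one agent and the future majority of a community.

**Observation 2.** *For all $\beta\geq0$ and $\delta>0$, there are $r$ and $c$ such that $V_{r,c}(\beta)$ is within $\delta$ of the unconstrained IB optimum. They do not depend on the graph, its weights, $N$, $\tau$, $A$ or $s$.*

*Proof.* Given the chosen edges, each agent ends in the initial state of some ancestor. Hence $g$ is a mixture of weighted majorities. By [4, Theorem 1.8], the perturbation changes the value of a weighted majority with probability $O(\varepsilon^{1/4})$, uniformly in its weights and threshold. Thus
$$d_{TV}\big((X,Y),(X^\varepsilon,Y)\big)=\|g-T_{1-\varepsilon}g\|_1=O(\varepsilon^{1/4}).$$
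By Lemma 2, $V^\varepsilon(\beta)$ converges uniformly to the unconstrained optimum. Theorem 2(b) concludes. □

### 5.2 Hierarchical Voting

In hierarchical majority voting [8], $N=3^d$ voters form groups of three. Each group elects a delegate who holds its majority opinion, and the process is repeated $d$ times. Let $Y$ be the final decision. An unconstrained measurement of one bit predicts $Y$ perfectly.

A voter is decisive with probability $2^{-d}$, so
$$W=\tfrac14(3/4)^d=\tfrac14N^{-\log_3(4/3)},\qquad\log_3(4/3)>0.26.$$
For $r=o(\ln N)$ and the smallest admissible $m$, the factor multiplying $W\,C(\mu)$ in Theorem 3(a) is $N^{o(1)}$. Together with (8), this gives the following.

**Observation 3.** *Every aggregated measurement of order $o(\ln N)$ and complexity at most $N^{0.26}$ has predictive capacity tending to 0. This applies in particular to any $N^{1/4}$ exact pattern counts of such order.*

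We do not claim that the exponent is optimal. For first-order sums modulo 2, a linear lower bound is known [13].

### 5.3 Critical Spreading

Let each link of an $(n+1)\times n$ grid be transmitting with probability $1/2$, and regard the links as agents. Let $Y=1$ if a contagion started on the left side reaches the right side. This is a critical percolation crossing, for which $W=O(n^{-b})$ with some $b>0$ (see [4] and [9, Chapter 6]).

By Theorem 3(a) and (8), any $n^{b/2}$ exact counts of order $o(\ln n)$ have vanishing joint predictive capacity. This holds however their patterns and regions are chosen.

### 5.4 A Mixed Case

Consider two independent chambers of $3^d$ voters. The first decides by direct majority, the second by hierarchical voting, and $Y=1$ if both approve. Then $\Pr(Y=1)=1/4$, and the microscopic state carries $H(Y)\approx0.811$ bit about $Y$.

Write $g=g_1g_2$, so that $T_{1-\varepsilon}g=(T_{1-\varepsilon}g_1)(T_{1-\varepsilon}g_2)$. As $d\to\infty$, the second factor tends to $1/2$ in $L^2$, because events with $W\to0$ are noise sensitive [4, Theorem 1.3]. The first factor is within $O(\varepsilon^{1/4})$ of $g_1$ in $L^1$.

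Hence $H(Y\mid X^\varepsilon)$ tends to half a bit as $d\to\infty$ and then $\varepsilon\to0$. By (3), the limiting predictive capacity of feasible measurements is exactly $H(Y)$ minus half a bit, or about $0.311$ bit.

## 6 Conclusion and Perspectives

### 6.1 Summary

For independent binary agents and a monotone, finite-valued target, we identified the value of the OPP in the limit of large systems followed by large order and budget. It is the unconstrained IB value of an infinitesimally perturbed state. For binary targets and agent probabilities bounded away from 0 and 1, we also showed that no fixed order gains more than logarithmic factors over the first in squared advantage per unit of complexity.

### 6.2 Application Perspectives

Under these assumptions, the results give two ways to decide whether a predictive level of observation exists, without searching through candidate levels. One can perturb the observed state slightly and ask how much predictability remains. One can also estimate $W$ from the covariances between single agents and the target. The example of hierarchical voting shows that an explicit multilevel organisation does not guarantee such a level.

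### 6.3 Theoretical Perspectives

Three questions remain open. First, Theorem 2 concerns a limit in the order and the budget, and it does not give the exact value of the OPP at a fixed order. Second, Corollary 2 extends our bounds to locally dependent states, but we have not extended identity (2) to them, nor any of the results to states with long-range correlations. Third, Theorem 1 is only informative when $\varepsilon$ is exponentially small in the order. We do not know whether a polynomial dependence would suffice.
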